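# The Limits of Moments and Convex Losses for AUC Optimization with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

In AUC optimization with a reject option, a ranker may decline to order a pair at a fixed cost $d\in(0,1/2)$. Shen, Yang, and Gao (2020) approach this problem with a logistic model and a pairwise square loss, whose risk depends only on two moments of each class. We determine how far this approach can be improved by keeping more moments or by changing the loss. Suppose that the logistic model is correct, with instances in the unit ball and weights of norm at most $B$, where $B$ exceeds a constant depending on $d$. Then the minimax excess risk of methods that see the class moments up to order $k$ is $(1+k/B)^{-\Theta(k)}$, up to factors depending on $d$, in every dimension. A convex polynomial loss attains this rate. Without any model, we also find all nonnegative convex losses of the score difference that are consistent with some fixed reject function. They form two families: the known logit-link losses, and losses whose derivative is an exponential times a periodic function. The square loss is in neither. The second family contains an analytic loss that is consistent exactly at the costs $1/3,1/5,1/9,1/17,\dots$.

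## Introduction

When a wrong ordering is expensive, as in medical screening, it can be better to leave two instances unordered. Shen, Yang, and Gao (2020) formalized this as AUC optimization with a reject option. They showed that the Bayes rule rejects a pair when the log-odds of its members differ by at most $\tau=\ln((1-d)/d)$. Their algorithm AUCRO models the log-odds as a linear function and fits it with a pairwise square loss, so that the past data can be summarized by class means and covariances.

The guarantee for AUCRO bounds the regret in the square loss, and leaves open what happens to the risk with rejection. For ordinary AUC a score only needs to have the right order, and a wide range of losses is consistent (Gao and Zhou 2015). A rejecting ranker must also recognize one particular gap in log-odds. We show that this requirement severely restricts both the summary and the loss. Our contributions are as follows:

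- We prove that, in the logistic model with $\|\mathbf x\|\le1$, $\|\mathbf w\|\le B$ and $B\ge\max\{1,2\tau\}$, every method based on class moments of order at most $k$ has worst-case excess risk at least $c_d(1+k/B)^{-Ck}$. In particular, no way of processing means and covariances is consistent. The hard distributions are one-dimensional, where the two means suffice for ordinary AUC.
- We construct a convex polynomial loss of degree at most $k$ that matches this bound up to the constant in the exponent and a factor depending on $d$. Thus, for small $\varepsilon$ and $L=\ln(1/\varepsilon)$, excess risk $\varepsilon$ requires, and is achieved by, moments of order
$$\Theta\Big(\sqrt{BL}+\frac{L}{\ln(e+L/B)}\Big).\tag{1}$$
- We give a necessary and sufficient condition for a nonnegative convex loss of the score difference to be consistent over all measurable scores. No smoothness is assumed, and the reject function may be any fixed symmetric function of the two scores.

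## Related Work

Rejection in classification goes back to Chow (1970). Herbei and Wegkamp (2006) analyzed plug-in rules, and Yuan and Wegkamp (2010) characterized consistent convex losses, among which is the square loss. In ranking, Mao, Mohri, and Zhong (2023) gave consistency bounds when rejection is determined by the distance between inputs. Pugnana and Ruggieri (2023) reject single instances, and Ferrara et al. (2025) reject pairs under a coverage constraint.

For ordinary AUC, Gao and Zhou (2015) proved the consistency of convex, differentiable, non-increasing losses with negative slope at zero. Uematsu and Lee (2017) and Menon and Williamson (2016) identified the logit-link losses as a class whose optimal score is a multiple of the log-odds. The sufficiency of our first family is essentially their observation. To our knowledge, the second family and the necessity of the two are new.

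Huggins, Adams, and Broderick (2017) fit generalized linear models from moments by approximating the loss with a polynomial, and Jayakumar et al. (2026) use a related idea for Ising models. Uniform approximation of the logistic loss on $[-B,B]$ to constant accuracy needs degree $\Omega(B)$, by Bernstein's theorem on approximating $|t|$, whereas (1) grows as $\sqrt B$.

Aggarwal and Alman (2022), sharpening Sachdeva and Vishnoi (2014), showed that the degree needed to approximate $e^{-t}$ on $[0,B]$ has the order (1). We borrow the Chebyshev truncation used in these works, but also need convexity and control on the negative half-line. Our lower bound concerns all uses of the moments, and so does not follow from theirs. It relies on the duality between approximation and moment matching (Lepski, Nemirovski, and Spokoiny 1999), with a new inequality for pairs of polynomials.

We next fix notation and define moment methods. We then prove the lower bound, the upper bound and the characterization, in that order.

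## Preliminaries

Let $\mathcal X$ be the unit ball of $\mathbb R^m$. A distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$ has marginal $\mu$, class-conditional distributions $\mathcal D^\pm$, prior $p=\Pr[y=+1]$ and conditional probability $\eta(\mathbf x)=\Pr[y=+1|\mathbf x]$. Following Shen, Yang, and Gao (2020), we assume $0<\eta<1$. The densities of $\mathcal D^+$ and $\mathcal D^-$ with respect to $\mu$ are $P=\eta/p$ and $Q=(1-\eta)/(1-p)$, and we put $s=\ln(P/Q)$.

Fix $d\in(0,1/2)$, and let $\kappa=d/(1-d)$ and $\tau=\ln(1/\kappa)$. We write $C$ for absolute constants and $c_d,C_d$ for positive constants depending only on $d$. Their values may change from line to line.

A *rule* is a measurable antisymmetric map $h\colon\mathcal X^2\to\{-1,0,+1\}$, where $+1$ ranks the first instance higher and $0$ rejects. Its risk is
$$R(h)=\Pr[h(\mathbf x^+,\mathbf x^-)=-1]+d\Pr[h(\mathbf x^+,\mathbf x^-)=0].$$
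Here, and in expectations of functions of a pair, $(\mathbf x^+,\mathbf x^-)\sim\mathcal D^+\times\mathcal D^-$. The excess risk is $\mathcal E_{\mathcal D}(h)=R(h)-\inf_{h'}R(h')$.

A score $f$ and a symmetric reject function $r\colon\mathbb R^2\to\{0,1\}$ give the rule
$$h_{f,r}(\mathbf x,\mathbf x')=r(f(\mathbf x),f(\mathbf x'))\,\mathrm{sign}(f(\mathbf x)-f(\mathbf x')).$$
Let $r_\theta(u,v)=\mathbb I[|u-v|>\theta]$. AUCRO uses $r_\tau$ with $f(\mathbf x)=\mathbf w^\top\mathbf x$. We count ties as rejections. Charging $1/2$ for an unrejected tie would only increase the risk, and would not affect $r_\theta$.

For a pair $(\mathbf x,\mathbf x')$, let
$$U=P(\mathbf x)Q(\mathbf x'),\qquad V=P(\mathbf x')Q(\mathbf x),\qquad t^*=\ln(U/V)=s(\mathbf x)-s(\mathbf x').$$
Give the actions $+1,0,-1$ the costs $V$, $d(U+V)$ and $U$. Then $R(h)$ is half the $\mu^2$-integral of the cost of $h$. The unique best action is $+1$ if $t^*>\tau$, is $0$ if $|t^*|<\tau$, and is $-1$ if $t^*<-\tau$. The following plug-in estimates are standard in form.

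**Lemma 1.** *(a) If an action would be optimal for the ratio $U/V=\Lambda$, then its actual cost exceeds the minimum by at most $|U-\Lambda V|/\max\{1,\Lambda\}$.*

*(b) If $t\colon\mathcal X^2\to\mathbb R$ is bounded and antisymmetric, and $h=\mathrm{sign}(t)\,\mathbb I[|t|>\tau]$, then*
$$\mathcal E_{\mathcal D}(h)^2\le2\big(Ee^{-t/2}-Ee^{-t^*/2}\big).$$

*Proof.* The cost of the given action minus that of any other is a linear form in $(U,V)$ with coefficients in $[-1,1]$. It is nonpositive at $(\Lambda V,V)$ and at $(U,U/\Lambda)$, which gives (a).

For $\Lambda=e^t$, the bound in (a) is at most $|\sqrt Ue^{-t/4}-\sqrt Ve^{t/4}|\,(\sqrt U+\sqrt V)$. Half the integral of the squared first factor equals $Ee^{-t/2}-Ee^{-t^*/2}$. Half the integral of the squared second factor is at most $2$. The Cauchy–Schwarz inequality gives (b). □

## Learning to Rank and Reject from Moments

Let $\sigma(t)=1/(1+e^{-t})$. Denote by $\mathcal P_B$ the set of distributions with arbitrary marginal and
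$$\eta(\mathbf x)=\sigma(\mathbf w_*^\top\mathbf x+b),\qquad\|\mathbf w_*\|\le B,\quad b\in\mathbb R.$$
Let $M_k(\mathcal D)$ consist of $p$ and all moments of $\mathcal D^+$ and $\mathcal D^-$ of order at most $k$. A *moment method of order $k$* is any map, possibly randomized, from $M_k(\mathcal D)$ to a rule. It may depend on $B$ and $d$, and need not use a score. For $k\ge1$ we write
$$N=k\ln(1+k/B).$$

For a loss $\phi$, let $R_\phi(f)=E\phi(f(\mathbf x^+)-f(\mathbf x^-))$. If $\phi$ is a polynomial of degree at most $k$, the risks of all linear scores are determined by $M_k(\mathcal D)$. The loss of AUCRO is a multiple of
$$d\,\psi(t-\tau)+(1-d)\,\psi(t+\tau)\tag{2}$$
with $\psi(t)=(1-t)^2$. Minimizing its risk, with or without regularization, is therefore a moment method of order two.

We now construct a loss for general $k$. Let $T_j$ be the Chebyshev polynomials, and let $J$ be the difference of two independent Poisson variables of mean $B/4$. For complex $z$ we have $Ee^{zJ}=\exp(\frac B2(\cosh z-1))$ and $T_{|J|}(\cosh z)=\cosh(Jz)$. Hence
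$$e^{-u/4}=E\,T_{|J|}\Big(1-\frac u{2B}\Big),\qquad u\in\mathbb C,\tag{3}$$
and the series converges locally uniformly. With $n=\lceil k/2\rceil$, define
$$q(u)=-64\,\frac{\mathrm d^3}{\mathrm du^3}\,E\Big[T_{|J|}\Big(1-\frac u{2B}\Big)\mathbb I[|J|\le n]\Big],$$
$$\phi_k(t)=e^{-B}\Big(1+B-\frac t2\Big)+\frac14\int_t^{2B}(u-t)\,q(u)^2\,\mathrm du.\tag{4}$$
The polynomial $\phi_k$ has degree at most $\max\{1,2n-4\}\le k$. It is convex because $\phi_k''=q^2/4$, and it is positive and decreasing on $(-\infty,2B]$. The polynomial $q$ approximates $e^{-u/4}$. The three derivatives make its error decay in $u$, so that the integral in (4) loses no power of $B$.

**Algorithm 1** (moment method of order $k$)

1. Obtain the moments of each class up to order $k$. On a data stream these are running averages.
2. Find a minimizer $\widehat{\mathbf w}$ of the convex function $E\phi_k(\mathbf w^\top(\mathbf x^+-\mathbf x^-))$ over $\|\mathbf w\|\le B$.
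3. Output the score $\widehat{\mathbf w}^\top\mathbf x$ and the reject function $r_\tau$.

## Main Theoretical Analysis

### A Lower Bound for All Moment Methods

In one dimension, class moments are integrals of functions $A_+(t)\sigma(t)+A_-(t)\sigma(-t)$ with polynomial $A_\pm$. We first limit the cancellation that can occur between the two terms.

**Lemma 2.** *Let $k,B\ge1$. There is $K$ with $1\le K\le e^{C(1+N)}$ such that, if $A_\pm$ are polynomials of degree at most $k$ and*
$$|A_+(t)\sigma(t)+A_-(t)\sigma(-t)|\le1\quad\text{on }[-B,B],$$
*then $|A_\pm(t)|\le Ke^{|t|/4}$ on $[-B,B]$.*

*Proof.* First let $B\ge8k$. Put $\chi=8k^2/B$ and $a=2\chi+2$, so that $a\le B/2$. Suppose a polynomial of degree at most $k$ is bounded by $M$ on an interval of length at least $B/2$. By Chebyshev's extremal inequality, its modulus at distance $y$ from the interval is at most
$$MT_k(1+4y/B)\le Me^{2k\sqrt{2y/B}}\le Me^{\chi+y/4}.\tag{5}$$
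Let $M$ be the larger of $\max_{[a,B]}|A_+|$ and $\max_{[-B,-a]}|A_-|$. For $t\in[a,B]$, the hypothesis and (5) give
$$|A_+(t)|\le2+e^{-t}|A_-(t)|\le2+Me^{-t+\chi+(t+a)/4}\le2+M/e.$$
By symmetry the same bound holds for $A_-$ on $[-B,-a]$, so $M\le4$. Applying (5) again gives $|A_\pm(t)|\le4e^{\chi+a/4}e^{|t|/4}$ on $[-B,B]$. This suffices because $k^2/B\le2N$.

Now let $B<8k$. The function $F(t)=A_+(t)e^t+A_-(t)$ is bounded by $2e^B$ on $[-B,B]$. Fix $t$ in this interval, and choose $\delta=\pm B/(2k+1)$ so that $t+(2k+1)\delta$ also lies in it. Let $Z$ be the shift by $\delta$, and let $Y=(Z-I)/(e^\delta-1)$. Then $Y^{k+1}$ annihilates $A_-$, and $(I-Y)^{k+1}$ annihilates $A_+(t)e^t$. Expanding $I=(Y+(I-Y))^{2k+1}$, we obtain
$$A_+(t)e^t=\sum_{j=k+1}^{2k+1}\binom{2k+1}{j}\big(Y^j(I-Y)^{2k+1-j}F\big)(t).$$
The right side is a combination of $F(t),F(t+\delta),\dots,F(t+(2k+1)\delta)$. The absolute values of its coefficients sum to at most
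$$\Big(\frac{3+e^\delta}{|e^\delta-1|}\Big)^{2k+1}\le\Big(3+\frac4{|\delta|}\Big)^{2k+1}\le\Big(3+\frac{12k}B\Big)^{3k}.$$
Therefore $|A_\pm(t)|\le4e^{2B}12^{3k}e^{3N}$. This suffices because $B<8k$ and $N\ge k\ln(9/8)$. □

This inequality lets us change the slope of the logistic model and hide the change in the marginal.

**Lemma 3.** *Let $k\ge1$ and $B\ge\max\{1,2\tau\}$. There are $\mathcal D,\mathcal D'\in\mathcal P_B$ with $M_k(\mathcal D)=M_k(\mathcal D')$ such that every rule $h$ satisfies*
$$\mathcal E_{\mathcal D}(h)+\mathcal E_{\mathcal D'}(h)\ge c_de^{-CN}.$$
*Both marginals are supported on the segment $[-\mathbf e_1,\mathbf e_1]$ and dominate a positive multiple of the uniform measure on it.*

*Proof.* Let $\epsilon=1/(4K)$ and $\lambda=1-\epsilon\ge3/4$. For polynomials $A_\pm$ of degree at most $k$, write
$$F_\lambda(t)=A_+(t)\sigma(\lambda t)+A_-(t)\sigma(-\lambda t),$$
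and define $F_1$ in the same way with slope $1$. We have $|\sigma(\lambda t)-\sigma(t)|\le\epsilon|t|e^{-3|t|/4}$. Thus Lemma 2 gives, in the supremum norm on $[-B,B]$,
$$\|F_\lambda-F_1\|\le2K\epsilon\,\sup_t\big(|t|e^{-|t|/2}\big)\,\|F_1\|\le\tfrac12\|F_1\|.$$

Lemma 2 also shows that $F_1$ determines $A_\pm$. So for a finite positive measure $\nu$ on $[-B,B]$, the map $F_1\mapsto\int(F_\lambda-F_1)\,\mathrm d\nu$ is a linear functional of norm at most $\|\nu\|/2$. The Hahn–Banach and Riesz theorems give a signed measure $\xi$ with
$$\|\xi\|\le\tfrac12\|\nu\|,\qquad\int F_\lambda\,\mathrm d\nu=\int F_1\,\mathrm d(\nu+\xi)\quad\text{for all }A_\pm.\tag{6}$$

The measure $\nu+\xi$ need not be positive, so we iterate. Let $t_0=\tau/(1-\epsilon/2)\le2\tau$. Let $\nu_0$ be the sum of unit atoms at $0$ and $t_0$ and the uniform probability measure on $[-B,B]$. Given $\nu_j$, take $\xi_j$ from (6) and set $\nu_{j+1}=|\xi_j|$. Define
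$$\mu_\lambda=\sum_{j\ge0}\nu_j,\qquad\mu_1=\sum_{j\ge0}(\nu_j+\xi_j)=\nu_0+\sum_{j\ge0}(|\xi_j|+\xi_j).$$
Both series converge in total variation, and both sums dominate $\nu_0$. By (6),
$$\int F_\lambda\,\mathrm d\mu_\lambda=\int F_1\,\mathrm d\mu_1\quad\text{for all }A_\pm.\tag{7}$$
Taking $A_\pm=1$ shows that the two measures have the same mass $W\le6$.

Put $\mathbf x=(t/B)\mathbf e_1$. Let $\mathcal D$ have $t\sim\mu_1/W$ and $\eta=\sigma(t)$, and let $\mathcal D'$ have $t\sim\mu_\lambda/W$ and $\eta=\sigma(\lambda t)$. Then (7) says that $M_k(\mathcal D)=M_k(\mathcal D')$.

Consider the pair of atoms $(t_0,0)$. Under either distribution it has mass at least $1/36$, and $V\ge2\sigma(-2\tau)$. Also
$$t_0-\tau=\tau-\lambda t_0\ge\tau\epsilon/2.$$
If $h$ takes an action other than $+1$ on this pair, its excess cost under $\mathcal D$ is at least $dV(e^{t_0}-e^\tau)$. If it takes $+1$, its excess cost under $\mathcal D'$ is $dV(e^\tau-e^{\lambda t_0})$. Counting both orders of the pair, the two excess risks sum to at least $d\tau\sigma(-2\tau)\epsilon/36$. □

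**Theorem 4.** *Let $k,m\ge1$ and $B\ge\max\{1,2\tau\}$. Every moment method of order $k$ has expected excess risk at least*
$$c_d\,(1+k/B)^{-Ck}$$
*on some $\mathcal D\in\mathcal P_B$. If a method instead sees the empirical moments up to order $k$ of $n_+$ and $n_-$ independent draws from $\mathcal D^+$ and $\mathcal D^-$, a bound of the same form holds for the limit inferior of its worst-case expected excess risk as $n_+,n_-\to\infty$.*

*Proof.* A moment method has the same output law on the two distributions of Lemma 3. This proves the first claim.

For the second, apply Lemma 3 with $2k$ in place of $k$, which increases $N$ by a factor of at most $4$. Within each class, the vector $(t,t^2,\dots,t^k)$ then has the same mean and the same covariance under $\mathcal D$ and $\mathcal D'$. The uniform component makes this covariance nonsingular. It also gives the sum of $k$ independent copies a nonzero absolutely continuous part, since the Jacobian of the first $k$ power sums is a nonzero multiple of the Vandermonde determinant.

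Standardized sums of i.i.d. square-integrable vectors converge to the Gaussian in total variation whenever some finite sum has a nonzero absolutely continuous part (Prohorov's theorem; see Bally and Caramellino 2016, Theorems 2.2 and 2.5). Hence the total variation distance between the laws of the empirical moments under $\mathcal D$ and $\mathcal D'$ tends to zero. Excess risks lie in $[0,1]$, so Lemma 3 completes the proof. □

**Remark:** For $k\le\sqrt B$ we have $N\le1$, and for $k=2$ we have $N\le2\ln3$. In both cases the lower bound is a constant depending only on $d$. For ordinary AUC on the same distributions, the sign of the difference of the class means gives the optimal ranking. The theorem concerns moment summaries, and is not a memory bound for arbitrary online algorithms.

### A Matching Upper Bound

We first show that $\phi_k$ is close to the exponential loss, with an error that may grow on badly misranked pairs.

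**Lemma 5.** *For $k,B\ge1$ and $|t|\le2B$,*
$$|\phi_k(t)-e^{-t/2}|\le Ce^{-N/8}(1+e^{-t}).$$

*Proof.* Define $z$ by $\sinh z=2n/B$, so that $z\ge\ln(1+k/B)$. Since $\cosh z-1\le\frac z2\sinh z$, Chernoff's bound gives
$$\Pr[|J|>n]\le2e^{-nz/2}\le\epsilon^2,\qquad\epsilon:=\sqrt2\,e^{-N/8}.$$
Let $\Omega(u)$ be the part of (3) with $|J|>n$. Then $e^{-u/4}-q(u)=-64\,\Omega'''(u)$. For complex $\zeta$, write $y=1-\zeta/(2B)=\cosh(v+i\alpha)$ with $v\ge0$. We have $|T_j(y)|^2\le\cosh(2jv)$, so the Cauchy–Schwarz inequality yields
$$|\Omega(\zeta)|\le\epsilon\exp\big(\tfrac B2\sinh^2v\big).\tag{8}$$

Let $1\le u\le2B$ and $y_0=1-u/(2B)$. Then
$$|y-y_0|^2=(\cos\alpha-y_0\cosh v)^2+(1-y_0^2)\sinh^2v\ge\frac u{2B}\sinh^2v.$$
On the circle $|\zeta-u|=\sqrt u$ this gives $\sinh^2v\le1/(2B)$. By (8) and Cauchy's estimate,
$$|e^{-u/4}-q(u)|\le C\epsilon\,u^{-3/2}.$$

Let $-2B\le u\le1$. On the circle $|\zeta-u|=1$ we have
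$$\cosh v=\tfrac12(|y-1|+|y+1|)\le1+\frac{|u|+1}{2B},$$
so $\frac B2\sinh^2v\le\frac34|u|+2$. Hence
$$|e^{-u/4}-q(u)|\le C\epsilon\,e^{3|u|/4}.$$
For $u\le0$ we also have $0\le q(u)\le e^{-u/4}$, because every $T_j'''$ is nonnegative on $[1,\infty)$.

Together these bounds show that $|q(u)^2-e^{-u/2}|$ is at most $C\epsilon(1+u)^{-3}$ on $[0,2B]$ and at most $C\epsilon e^{-u}$ on $[-2B,0]$. By Taylor's formula at $2B$,
$$\phi_k(t)-e^{-t/2}=\frac14\int_t^{2B}(u-t)\big(q(u)^2-e^{-u/2}\big)\,\mathrm du.$$
Integrating the two bounds proves the lemma. □

**Theorem 6.** *Let $k,m,B\ge1$ and $\mathcal D\in\mathcal P_B$. Given $M_k(\mathcal D)$, Algorithm 1 has excess risk at most*
$$C_d\,(1+k/B)^{-k/48}.$$

*Proof.* We may assume $N/12>\tau$, since otherwise the claim holds with $C_d=e^{\tau/4}$. Let $\hat t=\widehat{\mathbf w}^\top(\mathbf x-\mathbf x')$, and note that $t^*=\mathbf w_*^\top(\mathbf x-\mathbf x')$. Both lie in $[-2B,2B]$. Since $Ee^{-t^*}=\iint V\,\mathrm d\mu^2=1$, Lemma 5 gives
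$$E\phi_k(\hat t)\le E\phi_k(t^*)\le Ee^{-t^*/2}+Ce^{-N/8}.$$

Let $\bar t$ be $\hat t$ clipped to $[-N/12,N/12]$. Thresholding $\bar t$ at $\tau$ gives the same rule as thresholding $\hat t$. Moreover,
$$e^{-\bar t/2}\le\phi_k(\hat t)+Ce^{-N/24}.$$
For $\hat t>N/12$ this follows from $\phi_k(\hat t)\ge0$. Otherwise it follows from Lemma 5 at $\bar t$ and from $\phi_k(\bar t)\le\phi_k(\hat t)$. Thus $Ee^{-\bar t/2}-Ee^{-t^*/2}\le Ce^{-N/24}$, and Lemma 1(b) applies. □

**Remark:** Let $B\ge\max\{1,2\tau\}$, and let $\varepsilon$ be below a constant depending on $d$. By Theorems 4 and 6, the least order that guarantees excess risk $\varepsilon$ satisfies $k\ln(1+k/B)=\Theta(\ln(1/\varepsilon))$. Solving separately for $k\le B$ and $k>B$ gives (1).

### All Consistent Convex Losses

We now drop the logistic model and allow all measurable scores. A loss $\phi$ is *consistent at cost $d$* if there is a reject function $r$ such that, for every distribution and every sequence of scores,
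$$R_\phi(f_j)\to\inf_fR_\phi(f)\quad\text{implies}\quad\mathcal E_{\mathcal D}(h_{f_j,r})\to0.$$
The function $r$ may depend on $\phi$ and $d$, but not on the distribution.

Call $(t,z)$ *attainable* if some distribution on at most four points has a minimizer $f$ of $R_\phi$ and support points with $f(\mathbf x)-f(\mathbf x')=t$ and $s(\mathbf x)-s(\mathbf x')=z$. For convex $\phi$, write $\gamma(t)=-\partial\phi(t)$. The next lemma produces attainable pairs by adding two light points to one or two heavy ones.

**Lemma 7.** *Let $\phi$ be convex, $l\in\{1,2\}$ and $u_1,\dots,u_{l+2}\in\mathbb R$. For $i\ne j$, let $g_{ij}\in\gamma(u_i-u_j)$ be positive. Suppose that positive weights $P_i,Q_i$ on the first $l$ points satisfy*
$$P_i\sum_{j\ne i}g_{ij}Q_j=Q_i\sum_{j\ne i}P_jg_{ji}\quad\text{for all }i.\tag{9}$$
*For $i>l$, put $z_i=\ln\big(\sum_{j\le l}P_jg_{ji}\big/\sum_{j\le l}g_{ij}Q_j\big)$. Then $(u_{l+2}-u_{l+1},z)$ is attainable for values of $z$ arbitrarily close to $z_{l+2}-z_{l+1}$.*

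*Proof.* Set $Q_{l+1}=Q_{l+2}=\epsilon$. On all $l+2$ points, (9) says that $P$ is stationary for the Markov chain with transition rates $g_{ij}Q_j$. For $\epsilon>0$ the chain is irreducible, so there is a positive solution $P^\epsilon$ of total mass $\sum_{j\le l}P_j$. For $\epsilon=0$, the only nonnegative solution of this mass is the given $P$ extended by zeros. By compactness $P^\epsilon$ converges to it, and (9) then gives $P_i^\epsilon/\epsilon\to e^{z_i}$ for $i>l$.

Equation (9) also says that zero is a subgradient of $\sum_{i,j}P_i^\epsilon Q_j\phi(u_i-u_j)$ at the given scores, so these scores are optimal. Normalizing $P^\epsilon$ and $Q$ changes neither the minimizers nor the differences of $s$. □

**Theorem 8.** *A convex loss $\phi\colon\mathbb R\to[0,\infty)$ is consistent at cost $d\in(0,1/2)$ if and only if it is differentiable, $g=-\phi'$ is everywhere positive, and for some $\theta>0$ one of the following holds:*
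$$\text{(I)}\quad g(-t)=e^{\tau t/\theta}g(t)\ \text{ for all }t;\qquad\qquad\text{(II)}\quad g(t+\theta)=\sqrt\kappa\,g(t)\ \text{ for all }t.$$
*In that case one can take $r=r_\theta$. Otherwise, for every $r$, some distribution on at most four points has a minimizer of $R_\phi$ with positive excess risk.*

*Proof.* **Necessity.** Suppose that, for some $r$, all minimizers on at most four points have zero excess risk. Call $t$ *high* if $(t,z)$ is attainable for some $z>\tau$, and *low* if it is attainable for some $z<\tau$. Adding a constant to $f$ makes the two scores $(t,0)$, so the action is $r(t,0)\,\mathrm{sign}(t)$. This action must be $+1$ for high $t$ and must differ from $+1$ for low $t$. Hence high numbers are positive, and no number is both high and low.

*Step 1: the loss is strictly decreasing.* Let
$$\Gamma=\{(u,z):u\text{ minimizes }e^z\phi(u)+\phi(-u)\}.$$
Every $z$ occurs in $\Gamma$, since the function being minimized is coercive or constant. Every element of $\Gamma$ is attainable on two points. For $z>\tau$, all minimizers $u$ are therefore positive, and
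$$e^z\phi(u)+\phi(-u)<(e^z+1)\phi(0).$$
As $\phi(u)+\phi(-u)\ge2\phi(0)$, we get $\phi(u)<\phi(0)$.

Let $\ell>0$ be the smallest minimizer of $\phi$, with $\ell=\infty$ if there is none. Then $\gamma(t)\subset(0,\infty)$ for $t<\ell$. We have $(u,z)\in\Gamma$ exactly when $e^zy=y'$ for some $y\in\gamma(u)$ and $y'\in\gamma(-u)$. One of $y,y'$ is positive, so both are, and $|u|\le\ell$. Lemma 7 with one heavy point at $0$ now gives the following fact.

> $(*)$ Let $(u,z),(u',z')\in\Gamma$ and $|u-u'|<\ell$. Then $u-u'$ is high if $z-z'>\tau$, and low if $z-z'<\tau$.

Suppose $\ell<\infty$. Choose $v\in(0,\ell)$ such that $\phi$ is differentiable at $\pm v$. Subgradients converge at these points, so $(*)$ applied at $v+t$ and $v$ shows that all small $t>0$ are low. Fix such a $t<\ell$.

Take $(u_j,j)\in\Gamma$ with $j\to\infty$. The corresponding $y'$ are bounded, so $y=e^{-j}y'\to0$, which forces $u_j\to\ell$. Since $u_j-t\to\ell-t\in(0,\ell)$, there are $(u_j-t,z_j')\in\Gamma$ with $z'_j$ bounded for large $j$. By $(*)$, $t$ is also high. This contradiction shows that $\ell=\infty$.

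*Step 2: the loss is differentiable.* If $\phi$ had a kink at $u$, then $\Gamma$ would contain a segment $\{u\}\times[z-\epsilon,z+\epsilon]$ with $\epsilon>0$. Choose $(u',z+\tau)\in\Gamma$. By $(*)$, $u'-u$ would be both high and low. Hence $g$ exists, and is positive and continuous. The function $H(u)=\ln(g(-u)/g(u))$ is continuous, odd, non-decreasing and onto $\mathbb R$.

*Step 3: there is a common threshold.* Place heavy points at $0$ and $v$, with weights $P=(1,e^{H(v)})$ and $Q=(1,1)$. They satisfy (9). For a light point at $u$, the value $z_i$ in Lemma 7 is $S_v(u)$, where
$$e^{S_v(u)}=\beta_v(u)\,e^{H(u)}+(1-\beta_v(u))\,e^{H(v)+H(u-v)},\qquad\beta_v(u)=\frac{g(u)}{g(u)+g(u-v)}.$$
Consider the set of $t$ for which $S_v(u+t)-S_v(u)>\tau$ for some $u,v$, and the corresponding set with $<\tau$. Both are open, and both are nonempty because $S_0=H$. By Lemma 7 they consist of high and low numbers respectively, so they are disjoint. As $\mathbb R$ is connected, some $\theta$ lies in neither:
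$$S_v(u+\theta)=S_v(u)+\tau\quad\text{for all }u,v.\tag{10}$$
In particular $H(u+\theta)=H(u)+\tau$, so $H(\theta)=\tau$ and $\theta>0$.

*Step 4: the two families.* Substituting the formula for $S_v$ into (10) gives
$$\big(\beta_v(u+\theta)-\beta_v(u)\big)\big(e^{H(u)}-e^{H(v)+H(u-v)}\big)=0.$$
Let $\rho(u)=g(u+\theta)/g(u)$. The first factor vanishes exactly when $\rho(u)=\rho(u-v)$. Thus, for all real $a,b$,
$$\rho(a)\ne\rho(b)\quad\text{implies}\quad H(a-b)=H(a)-H(b).\tag{11}$$

If $\rho$ is constant, then $e^\tau=g(-\theta)/g(\theta)=\rho^{-2}$, which is (II).

Otherwise, given any $a$, choose $b$ with $\rho(b)\ne\rho(a)$. By continuity and (11),
$$H(a-b+y-y')=H(a+y)-H(b+y')$$
for all small $y,y'$. Put $F(y)=H(a-b+y)-H(a-b)$. Taking $y'=0$, and then $y'=y$, shows that
$$F(y)=H(a+y)-H(a)=H(b+y)-H(b).$$
Hence $F(y-y')=F(y)-F(y')$ near zero, and the continuous function $F$ is linear there. So $H$ is affine near every $a$, and therefore affine on $\mathbb R$. From $H(0)=0$ and $H(\theta)=\tau$ we obtain (I).

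**Sufficiency of (I).** The convex function $U\phi(t)+V\phi(-t)$ has derivative $g(t)(Ve^{\tau t/\theta}-U)$. Its unique minimizer is $\theta t^*/\tau$, and the score $\theta s/\tau$ realizes this value on all pairs at once. Along a minimizing sequence $f_j$, the pairwise surrogate excess therefore tends to zero in $L^1(\mu^2)$.

Every subsequence thus has a further subsequence on which $f_j(\mathbf x)-f_j(\mathbf x')\to\theta t^*/\tau$ almost everywhere. On each such pair, $r_\theta$ eventually takes an optimal action. This includes the case $|t^*|=\tau$, where both neighboring actions are optimal. Dominated convergence gives consistency.

**Sufficiency of (II).** Subtract a constant so that $\inf\phi=0$, and let $c=\tau/(2\theta)$. The function $e^{ct}g(t)$ is positive, continuous and periodic. Hence $g(t)\asymp\phi(t)\asymp e^{-ct}$, where the implied constants in this part depend only on $\phi$. Also
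$$\omega(\delta):=\sup_{t\in\mathbb R,\ |y|\le\delta}\Big|\frac{g(t+y)}{g(t)}-1\Big|\to0\quad\text{as }\delta\to0.$$

Let $f$ have finite surrogate excess $\Delta=R_\phi(f)-\inf R_\phi$. Define
$$G_+(u)=Eg(u-f(\mathbf x^-)),\qquad G_-(u)=Eg(f(\mathbf x^+)-u),\qquad Z=Eg(f(\mathbf x^+)-f(\mathbf x^-)).$$
Comparison with $e^{-ct}$ gives, uniformly in $u$,
$$G_+(u)G_-(u)\asymp Ee^{-cf(\mathbf x^+)}\,Ee^{cf(\mathbf x^-)}\asymp Z\asymp R_\phi(f)\le\phi(0)+\Delta.\tag{12}$$
Put $a=P\cdot G_+(f)$ and $b=Q\cdot G_-(f)$. Both have $\mu$-integral $Z$. Adding $\frac\delta2\mathrm{sign}(a-b)$ to $f$ changes $R_\phi$ by at most $-\frac\delta2\|a-b\|_1+\delta\omega(\delta)Z$. This change is at least $-\Delta$, so
$$\|a-b\|_1\le2\Delta/\delta+2\omega(\delta)Z.\tag{13}$$

The ratio $G=G_-/G_+$ is non-decreasing, and (II) gives $G(u+\theta)=G(u)/\kappa$. Therefore the action of $h_{f,r_\theta}$ is optimal for the ratio $\Lambda=G(f(\mathbf x))/G(f(\mathbf x'))$. By Lemma 1(a), its excess cost is at most
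$$\frac{|U-\Lambda V|}{\sqrt\Lambda}=\frac{|a(\mathbf x)b(\mathbf x')-a(\mathbf x')b(\mathbf x)|}{\sqrt{(G_+G_-)(f(\mathbf x))\,(G_+G_-)(f(\mathbf x'))}}.$$
The denominator is of order $Z$ by (12), and the numerator has integral at most $2Z\|a-b\|_1$. With (13), we conclude that
$$\mathcal E_{\mathcal D}(h_{f,r_\theta})=O\big(\Delta/\delta+\omega(\delta)(\phi(0)+\Delta)\big)\quad\text{for every }\delta>0.$$
Letting $\Delta\to0$ and then $\delta\to0$ proves consistency. □

**Remark:** Theorem 8 excludes every loss that attains its minimum. These include the hinge loss, the squared hinge loss and all nonnegative convex polynomials, and hence the loss of AUCRO. The template (2) itself can be kept. With $\psi(t)=\ln(1+e^{-t})$ it gives
$$e^{t/2}g(t)=\frac{\sqrt{d(1-d)}}2\Big(\mathrm{sech}\frac{t-\tau}2+\mathrm{sech}\frac{t+\tau}2\Big).$$
This function is even, so (I) holds with $\theta=\tau$.

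The two families depend on the cost in very different ways.

**Corollary 9.** *For a convex $\phi\colon\mathbb R\to[0,\infty)$, the set of costs in $(0,1/2)$ at which $\phi$ is consistent is empty, is all of $(0,1/2)$, or is*
$$\{1/(1+e^{j\tau_0}):j=1,2,\dots\}$$
*for some $\tau_0>0$. Every $\tau_0$ occurs for some analytic, strictly convex loss.*

*Proof.* If (I) holds at one cost, it holds at all costs after rescaling $\theta$. Suppose instead that (I) never holds and that (II) holds at some cost. The numbers $\theta$ for which $g(\cdot+\theta)/g$ is constant form a nontrivial closed subgroup of $\mathbb R$. This subgroup is not $\mathbb R$, since $g$ would then be a decreasing exponential and satisfy (I). So it is $\theta_0\mathbb Z$ for some $\theta_0>0$, and $g(t+\theta_0)=e^{-\tau_0/2}g(t)$ for some $\tau_0>0$. Condition (II) then holds exactly for $\tau=\tau_0,2\tau_0,\dots$.

For the last claim, take
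$$\phi(t)=\int_t^\infty\exp\Big(-\frac u2+\frac{\tau_0}{8\pi}\sin\frac{2\pi u}{\tau_0}\Big)\,\mathrm du.$$
Here $g'/g\le-1/4$, so $\phi$ is strictly convex. The subgroup is $\tau_0\mathbb Z$, with multiplier $e^{-\tau_0/2}$. Finally, $H(t)=t-\frac{\tau_0}{4\pi}\sin\frac{2\pi t}{\tau_0}$ is not linear, so (I) fails. □

**Remark:** For $\tau_0=\ln2$, this loss is consistent at $d=1/3,1/5,1/9,1/17,\dots$ and at no other cost in $(0,1/2)$.

## Conclusion

With a reject option, no finite number of class moments gives consistency, even in a correctly specified logistic model. For weight bound $B\ge\max\{1,2\tau\}$, the best worst-case excess risk from moments of order $k$ is $(1+k/B)^{-\Theta(k)}$ up to factors depending on the cost, and a convex polynomial loss attains it. Among nonnegative convex losses of the score difference, consistency with a fixed reject function holds for exactly two families. We have not determined the sharp constant in the exponent. It would also be interesting to characterize the losses that become consistent when the reject function is fitted to the data.
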